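\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
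\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}

\title{Proving Stability from Generalized Lyapunov Functions\\ using a Single Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Lyapunov functions certify a control policy through a weighted decrease over several time steps, with weights that may depend on the state. Long, Cort\'es, and Atanasov base their certificates for reinforcement learning policies on the theorem that such a function implies asymptotic stability. We give a short, self-contained proof of this theorem. One use of compactness and one telescoping sum bound the number of steps that a trajectory spends outside any given ball around the origin. The bound is finite, which is attractivity, and it is less than one for small initial states, which is stability. The proof uses no limit sets, invariant sets, comparison functions, or Lipschitz constants, and it does not call on the classical Lyapunov theorem. The same count identifies the region of attraction. We also show by example that two further claims of that paper, attractivity on the whole state space and a multi-step matrix inequality test, do not hold as stated.
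\end{abstract}

\section{Introduction}

A function that decreases at every step of a closed-loop system is hard to find when the policy is learned. \citet{long2025} therefore ask only that a weighted average of the next $M$ values of a function $V$ be smaller than its present value. Their main stability theorem \citep[Theorem~4.2]{long2025} says that this suffices for asymptotic stability. It is the result that gives their learned certificates meaning, and it is the one we reprove.

The hypothesis gives little to work with. The weights may vanish or be discontinuous, no margin of decrease is prescribed, and the sublevel sets of $V$ need be neither bounded nor invariant. The proofs we know for results of this type give one argument for stability and another for convergence.

We obtain both from one estimate, by controlling the state through the \emph{largest drop of $V$ available within $M$ steps}. This drop is a continuous positive definite function of the state, whatever the weights are. The drops taken along a trajectory add up to at most the initial value of $V$. Hence only finitely many of them are large, and none is large if that value is small.

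\medskip\noindent\textbf{Contributions.} This note contains three results.
\begin{itemize}
\item We prove the main theorem for every horizon and all admissible weights, with its Lipschitz hypotheses weakened to continuity (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.
\item We use the same count to describe the region of attraction (Theorem~\ref{thm:roa}), and show that this region can be smaller than the state space (Example~\ref{ex:global}).
\item We give a counterexample to the linear matrix inequality (LMI) test of \citet[Theorem~4.4]{long2025}, which therefore admits no proof as stated (Example~\ref{ex:lqr}).
\end{itemize}

\noindent\textbf{Related Work.}
Decrease after a fixed time was studied by \citet{aeyels1998} and, in discrete time, by \citet{geiselhart2014}. \citet{ahmadi2008} combine several steps with constant weights. Generalized Lyapunov functions are due to \citet{furnsinn2023,furnsinn2025}, and \citet{long2025} adapt their definition and proof from the first of these papers. The second assumes a continuous positive definite margin of decrease and treats convergence and stability in separate theorems. It contains two ideas that we use: an average decrease forces a decrease at some step, and one may advance to the step of greatest descent.

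In continuous time, conditions on the minimum of $V$ over a window appear in \citet{karafyllis2009} and in the recurrent Lyapunov functions of \citet{siegelmann2023,siegelmann2026}. The simplest complete argument we know that needs no prescribed margin is that of \citet[Theorems~1 and~2]{siegelmann2026}. It carries over to discrete time, and we compare with it in Remark~\ref{rem:compare}. Their proof of exponential stability also advances from one minimizer to the next.

Summing a decrease to limit the time spent away from the origin is classical \citep{khalil1996,teel2002}. \citet{lazar2021} proves convergence this way for a fixed step length and a class-$\mathcal K_\infty$ margin, after a separate proof of stability. What we add is that the largest drop supplies the margin without any assumption, and that a single count then keeps the trajectory near the origin and yields both conclusions.

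\section{Problem Formulation}

Let $\calX\subseteq\bbR^n$ be an open set containing the origin. Dynamics $\bff:\calX\times\calU\to\calX$ and a policy $\bfpi:\calX\to\calU\subseteq\bbR^m$ determine the closed-loop system
\begin{equation}\label{eq:system}
\bfx_{k+1}=\bfg(\bfx_k),\qquad \bfg(\bfx):=\bff(\bfx,\bfpi(\bfx)).
\end{equation}
Throughout, $\bfg$ is continuous and $\bfg(\zero)=\zero$. This covers the setting of \citet{long2025}, where $\bff$ is locally Lipschitz and $\bfpi$ is Lipschitz. We write $\bfg^i$ for the $i$-th iterate, with $\bfg^0$ the identity.

\begin{definition}[\textbf{Asymptotic Stability}]
The origin is \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that $\|\bfx_0\|<\delta$ implies $\|\bfx_k\|<\varepsilon$ for all $k\ge0$. It is \emph{attractive} if $\bfx_k\to\zero$ for all $\bfx_0$ in some neighborhood of the origin. It is \emph{asymptotically stable} if it has both properties.
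\end{definition}

\begin{definition}[\textbf{Generalized Lyapunov Function} {\citep[Definition~4.1]{long2025}}]
Let $V:\calX\to\bbR_{\ge0}$ be continuous and vanish exactly at the origin. We call $V$ a \emph{generalized Lyapunov function} with integer horizon $M\ge1$ if each $\bfx\in\calX\setminus\{\zero\}$ has weights $\sigma_1(\bfx),\dots,\sigma_M(\bfx)$ with
\begin{equation}\label{eq:decrease}
\sigma_i(\bfx)\ge0,\qquad
\frac1M\sum_{i=1}^M\sigma_i(\bfx)\ge1,\qquad
\frac1M\sum_{i=1}^M\sigma_i(\bfx)\,V(\bfg^i(\bfx))<V(\bfx).
\end{equation}
\end{definition}

\section{Generalized Lyapunov Stability via Counting}

The first assertion below is the theorem of \citet{long2025}. The second is the estimate from which we read it off.

\begin{theorem}[\textbf{Asymptotic Stability via a Counting Bound}]\label{thm:main}
If \eqref{eq:system} has a generalized Lyapunov function $V$ with horizon $M$, then the origin is asymptotically stable. Moreover, there are a neighborhood $\calN$ of the origin and numbers $\eta(\varepsilon)>0$ such that
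\begin{equation}\label{eq:count}
\#\{k\ge0:\|\bfx_k\|\ge\varepsilon\}\;\le\;\frac{M\,V(\bfx_0)}{\eta(\varepsilon)}
\qquad\text{for all }\bfx_0\in\calN\text{ and }\varepsilon>0.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof. It cuts the trajectory into blocks of at most $M$ states. Every block that leaves the open $\varepsilon$-ball uses up at least $\eta(\varepsilon)$ of the initial value $V(\bfx_0)$.

\begin{remark}[\textbf{Relation to the Recurrence Proof}]\label{rem:compare}
With its continuous-time technicalities removed, the argument of \citet{siegelmann2026} has four stages.
\begin{enumerate}
\item[(i)] Choose two nested balls, minimize $V$ on the annulus between them, and show that trajectories return to a small sublevel set.
\item[(ii)] Chain the returns to show that the states reachable from this set within the horizon form an invariant set. This gives stability.
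\item[(iii)] Pass to the $\omega$-limit set, which is nonempty, compact, and invariant. Minimize $V$ again, on this set, to show by contradiction that it contains the origin.
\item[(iv)] Apply stability to turn accumulation at the origin into convergence.
\end{enumerate}
Our proof has one minimization and one chain of returns, which is what (i) and (ii) alone require. Because it minimizes the drop of $V$, summing the drops already gives convergence. Stages (iii) and (iv) disappear, together with the facts about limit sets on which they rest. The result also includes the bound \eqref{eq:count}.
\end{remark}

\begin{remark}[\textbf{Relation to the Original Proof}]
\citet[Appendix~A]{long2025} also follow a subsequence along which $V$ decreases. They refer to standard Lyapunov arguments for its convergence, and control the intermediate states by a Lipschitz estimate. Their stability step asserts that the norm does not increase along the subsequence. This can fail even for $M=1$: the map $\bfg(a,b)=(2b,0)$ strictly decreases $V(a,b)=|a|+3|b|$ away from the origin, but sends $(0,1)$ to $(2,0)$. Our proof needs none of these three steps.
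\end{remark}

\section{Regions of Attraction}

We next ask how far the conclusion extends. Let $\calR:=\{\bfx_0\in\calX:\bfx_k\to\zero\}$ be the region of attraction.

\begin{theorem}[\textbf{Attraction under Compactness}]\label{thm:roa}
Let $V:\calX\to\bbR_{\ge0}$ be continuous with $V(\zero)=0$.
\begin{enumerate}
\item[(a)] If $V$ is a generalized Lyapunov function, then $\bfx_0\in\calR$ if and only if its trajectory lies in a compact subset of $\calX$.
\item[(b)] Let $\rho>0$. If $\calS:=\{\bfx\in\calX:V(\bfx)\le\rho\}$ is compact and \eqref{eq:decrease} holds on $\calS\setminus\{\zero\}$, then the origin is asymptotically stable and $\calS\subseteq\calR$.
\end{enumerate}
In particular, a generalized Lyapunov function with compact sublevel sets gives $\calR=\calX$.
\end{theorem}

Appendix~\ref{app:roa} gives the proof. For compact $\calS$, part (b) recovers \citet[Theorem~6.2]{long2025} without its decay factor or its positive lower bound on the weights.

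The statement of \citet[Theorem~4.2]{long2025} is local, but its proof also asserts that $\calR=\calX$. That assertion needs an additional hypothesis.

\begin{example}[\textbf{Attractivity Need Not Be Global}]\label{ex:global}
On $\calX=\bbR^2$ take $\bfpi\equiv\zero$, $M=\sigma_1=1$, and
\[
\bff((a,b),\bfu)=\bfg(a,b)=(2a^2b,\;b/2),\qquad V(a,b)=\min\{|a|,1\}+4|b|.
\]
The dynamics are polynomial, hence locally Lipschitz. If $b=0$, then $V(\bfg(a,b))=0$. If $b\ne0$ and $|a|\ge1$, then $V(\bfg(a,b))\le1+2|b|<V(a,b)$. If $b\ne0$ and $|a|<1$, then $V(\bfg(a,b))<4|b|\le V(a,b)$. Thus \eqref{eq:decrease} holds at every nonzero state, and yet $\bfx_k=(2^k,2^{-k})$ is a trajectory.
\end{example}

\section{Linear Quadratic Problems}

\citet{long2025} also treat the system $\bfx^+=\mathbf A\bfx+\mathbf B\bfu$ with stage cost $\ell(\bfx,\bfu)=\bfx^\top\mathbf Q\bfx+\bfu^\top\mathbf R\bfu$ and discount $\gamma\in(0,1)$, assuming stabilizability and detectability. Let $J_\gamma^*$ be the optimal value and let $\bfP$ be the solution of the undiscounted Riccati equation. Written as quadratic forms, their LMIs ask for $\bfS_0,\dots,\bfS_M\succ0$, scalars $\varpi,\alpha_1,\dots,\alpha_M>0$, and constants $\sigma_i\ge0$ with $\sum_i\sigma_i\ge M$, such that for all $(\bfx,\bfu)$,
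\begin{subequations}\label{eq:lmi}
\begin{align}
\tfrac{\sigma_1}{M}(\bfx^+)^\top\bfS_0\bfx^+-\bfx^\top\bfS_0\bfx+\bfx^\top\bfS_1\bfx&\le\varpi\,\ell(\bfx,\bfu),\label{eq:lmia}\\
\tfrac{\sigma_i}{M}(\bfx^+)^\top\bfS_0\bfx^+-\bfx^\top\bfS_i\bfx&\le\varpi\,\ell(\bfx,\bfu),&&2\le i\le M,\label{eq:lmib}\\
\alpha_i\bfP&\preceq\bfS_i,&&1\le i\le M.\label{eq:lmic}
\end{align}
\end{subequations}
Their Theorem~4.4 claims that $J_\gamma^*(\bfx)+\bfx^\top\bfS_0\bfx/\varpi$ is then a generalized Lyapunov function, and that the optimal closed loop is exponentially stable, whenever
\begin{equation}\label{eq:gamma}
\gamma>\max\Bigl\{\frac{\sigma_1\varpi}{M(\varpi+\alpha_1)},\ \frac{\sigma_2\varpi}{M\alpha_2},\ \dots,\ \frac{\sigma_M\varpi}{M\alpha_M}\Bigr\}.
\end{equation}
The claim fails for the scalar system of \citet{postoyan2017}, which is also their running example.

\begin{example}[\textbf{The LMI Test Accepts an Unstable Closed Loop}]\label{ex:lqr}
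Let $x^+=2x+u$, $\ell(x,u)=x^2+u^2$, and $\gamma=1/6$. Here $P=2+\sqrt5<5$. Choose
\[
M=100,\qquad \varpi=S_0=1,\qquad \sigma_i=1,\quad S_i=\tfrac12,\quad \alpha_i=\tfrac1{10}\qquad(1\le i\le M).
\]
Then \eqref{eq:lmic} holds. Since $(2x+u)^2/100\le(x^2+u^2)/20$, so do \eqref{eq:lmia} and \eqref{eq:lmib}, the latter even with the sign of $S_i$ reversed. The right side of \eqref{eq:gamma} equals $1/10<\gamma$, so every hypothesis is met.

To find the optimal policy, use the identity
\[
x^2+u^2+2\gamma(x^+)^2=2x^2+\tfrac43\,(u+x/2)^2 .
\]
Any input sequence of finite cost has $\gamma^kx_k^2\to0$. Multiplying the identity at time $k$ by $\gamma^k$ and summing shows that its cost is $2x_0^2+\frac43\sum_k\gamma^k(u_k+x_k/2)^2$. The policy $u=-x/2$ has finite cost, because $\gamma(3/2)^2<1$, and is therefore the unique optimum. This agrees with the gain in \citet[Example~3.3]{long2025}. The closed loop is $x^+=\frac32x$, which is unstable. By Theorem~\ref{thm:main} it has no generalized Lyapunov function.
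\end{example}

\begin{remark}[\textbf{A Valid Test}]
Let $\bfF$ be the optimal closed-loop matrix, and write the candidate as $\bfx^\top\bfH\bfx$ with $\bfH\succ0$. For the constant weights above, \eqref{eq:decrease} is exactly
\[
\frac1M\sum_{i=1}^M\sigma_i(\bfF^i)^\top\bfH\bfF^i\prec\bfH .
\]
If this holds, Theorem~\ref{thm:main} and linearity give $\bfF^k\to0$. The spectral radius of $\bfF$ is then below one, so the origin is globally exponentially stable. Conversely, if $\bfF^k\to0$, the inequality holds for all large $M$ with $\sigma_M=M$ and the other weights zero. Unlike \eqref{eq:lmi}, this test requires the solution of the discounted problem.
\end{remark}

\section{Conclusion, Limitations, and Future Work}

Stability and attractivity under a generalized Lyapunov function both follow from one bound on the time spent outside a ball. The weights enter only once, to show that the largest drop of $V$ is positive.

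The argument needs strict decrease, so it does not replace the stability theorem of \citet{siegelmann2026} for non-strict recurrence. The constant $\eta(\varepsilon)$ comes from compactness, and gives a numerical estimate only when the drop can be bounded from below. We have not repaired the test \eqref{eq:lmi}--\eqref{eq:gamma} in a form that uses only the undiscounted Riccati solution, and leave that to future work.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The largest drop
\begin{equation}\label{eq:drop}
D(\bfx):=V(\bfx)-\min_{1\le i\le M}V(\bfg^i(\bfx))
\end{equation}
is continuous and vanishes at the origin. It is positive elsewhere, since the minimum is at most the weighted average of $V$ in \eqref{eq:decrease}. Fix a closed ball $\calB=\{\|\bfx\|\le r\}\subset\calX$ with $r>0$. For each $\varepsilon>0$ the set
\[
\calE_\varepsilon:=\Bigl\{\bfz\in\calB:\max_{0\le i\le M}\|\bfg^i(\bfz)\|\ge\varepsilon\Bigr\}
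\]
is compact and omits the origin, so $D\ge\eta(\varepsilon)$ on it for some $\eta(\varepsilon)>0$.

Let $\bfx_0$ lie in the neighborhood $\calN:=\{\bfx\in\calB:V(\bfx)<\eta(r)\}$ of the origin. Put $\bfz_0=\bfx_0$ and $\bfz_{j+1}=\bfg^{i_j}(\bfz_j)$, where $i_j$ attains the minimum in \eqref{eq:drop} at $\bfz_j$. The terms $D(\bfz_j)=V(\bfz_j)-V(\bfz_{j+1})$ are nonnegative and telescope, so
\begin{equation}\label{eq:budget}
\eta(\varepsilon)\cdot\#\{j:\bfz_j\in\calE_\varepsilon\}\;\le\;\sum_{j\ge0}D(\bfz_j)\;\le\;V(\bfx_0).
\end{equation}
Taking $\varepsilon=r$ shows that no $\bfz_j$ lies in $\calE_r$. Hence $\bfz_j\in\calB$ implies $\|\bfz_{j+1}\|<r$, and all $\bfz_j$ lie in $\calB$. The trajectory consists of the consecutive blocks $\bfz_j,\bfg(\bfz_j),\dots,\bfg^{i_j-1}(\bfz_j)$. Each has at most $M$ states, and can contain one of norm at least $\varepsilon$ only if $\bfz_j\in\calE_\varepsilon$. Thus \eqref{eq:budget} gives \eqref{eq:count}.

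\emph{Attractivity.} The count in \eqref{eq:count} is finite for every $\varepsilon>0$, so $\bfx_k\to\zero$.

\emph{Stability.} Given $\varepsilon>0$, every sufficiently small $\bfx_0$ lies in $\calN$ and has $MV(\bfx_0)<\eta(\varepsilon)$. The count is then zero, so $\|\bfx_k\|<\varepsilon$ for all $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:roa}}\label{app:roa}

\begin{proof}
In Appendix~\ref{app:main}, the shape of $\calB$ and the condition $V(\bfx_0)<\eta(r)$ served only to keep every $\bfz_j$ in $\calB$. So let $\calK\subset\calX$ be any compact set such that \eqref{eq:decrease} holds on $\calK\setminus\{\zero\}$, and define $\calE_\varepsilon$ and $\eta(\varepsilon)$ with $\calK$ in place of $\calB$. Then \eqref{eq:budget} and \eqref{eq:count} hold, and $\bfx_k\to\zero$, whenever all $\bfz_j$ lie in $\calK$.

(a) If the trajectory lies in a compact subset of $\calX$, take that subset as $\calK$. Conversely, a trajectory converging to the origin forms, together with the origin, a compact subset of $\calX$.

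(b) Take $\calK=\calS$. If $\bfz_j\in\calS$, then $V(\bfz_{j+1})=V(\bfz_j)-D(\bfz_j)\le\rho$, so $\bfz_{j+1}\in\calS$. Hence \eqref{eq:count} holds for all $\bfx_0\in\calS$, and $\calS\subseteq\calR$. Since $\calS$ is a neighborhood of the origin, \eqref{eq:count} also gives stability, as in Appendix~\ref{app:main}.

The last assertion follows by applying (b) to every $\rho>0$.
\end{proof}

\end{document}
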